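\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bfs}{\bm{s}}
\newcommand{\bfS}{\bm{S}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfdelta}{\bm{\delta}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the power bounds for randomization tests\\[2mm] under absorbing treatment onset}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multiple-baseline experiments and other staggered rollouts randomize the period at which each unit starts a treatment that is never withdrawn. For $N$ units with $K_T$ admissible onsets in a series of length $T$, \citet{Chen2026} showed that the randomization $p$-value of a bounded null is of order $K_T^{-N}$ against a fixed alternative, apart from logarithmic factors. The result holds for the mean contrast and for the Wilcoxon rank sum, and it was proved separately for each. We give one short proof for both. Each statistic is a normalized sum over a rectangle of pairs of periods, and moving an onset changes the weights by a function that is constant on three rectangles. A single application of the Cauchy--Schwarz inequality then controls all units together. The assumptions are unchanged, the constants are explicit, and the dependence on the number of units and on the position of the onset window improves. The accompanying lower bounds follow from a two-point argument that is also common to the two statistics.
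\end{abstract}

\section{Introduction}\label{sec:intro}

An experiment with absorbing onset makes one random choice for each unit, namely the period at which its treatment starts. Multiple-baseline experiments \citep[e.g.,][]{Marascuilo1988}, stepped-wedge trials \citep[e.g.,][]{Hussey2007}, and staggered adoption designs \citep[e.g.,][]{Athey2022} have this form. A randomization test compares the observed statistic with its values at the onsets that could have been drawn instead. With few units, its power depends on how many of those onsets fit the data as well as the realized ones.

Recently, \citet{Chen2026} developed such tests for bounded and quantile nulls on the effects in unit-period cells. Their validity follows the monotonicity argument of \citet{Caughey2023}. The main new result is the power theory, Theorems 3 and 4 of \citet{Chen2026}. Suppose that the design is uniform on at least a fraction $\beta$ of the $K_T^N$ onset vectors, and that each onset has at least $\rho T$ periods on either side. The theorems bound the $p$-value by $(2\Lambda+1)^N/(\beta K_T^N)$, where
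\begin{equation}\label{eq:chen}
\Lambda=C_1N\rho^{-3}(\sigma_{\max}L_T/\Delta)^2
\qquad\text{or}\qquad
\Lambda=C_4N\rho^{-8}(L_T^R/\kappa)^2
\end{equation}
for the mean contrast or the rank sum, respectively. Here $C_1$ and $C_4$ are universal, and the quantities in parentheses are noise-to-signal ratios defined in Section \ref{sec:setting}. The idea, which we keep, is that only onsets near the realized ones can reach the observed statistic. \citet{Chen2026} carries it out for each statistic in turn, by weighing the signal a unit loses when its onset is displaced against the fluctuation it can gain.

The tools we use come from change-point analysis. Writing the mean and Wilcoxon statistics as two-sample sums with two different kernels is standard there \citep[e.g.,][]{Dehling2022}, and localization rates for nonparametric estimators were obtained by \citet{Dumbgen1991}, among others. The closest earlier argument is that of \citet{Baranowski2019} for a change in a Gaussian mean, which measures the noise against the distance between two unit contrast vectors; see also \citet[Lemma S2.3]{Fryzlewicz2026}. Starting from the fact that a candidate scores at least as well as the truth, and solving for its distance from the truth, is the basic-inequality method of least squares theory \citep{vandeGeer2000}.

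In this paper, we apply that method to vectors indexed by \emph{pairs} of periods. This has three consequences. First, the two power theorems have a common proof, which uses no result beyond the Cauchy--Schwarz inequality. Second, the proof gives \eqref{eq:chen} with $C_1=C_4=48$, with $\rho^{-2}$ in place of $\rho^{-3}$, and with $\rho^{-1}$ in place of $\rho^{-8}$. Third, it bounds the total displacement of the $N$ onsets, so the factor $N$ in \eqref{eq:chen} can be traded for a constant. We also recover the lower bounds in Propositions 3 and 4 of \citet{Chen2026}, with no requirement that $T$ be large. The validity theorems of that paper are neither used nor reproved.

Section \ref{sec:framework} fixes the notation, and Section \ref{sec:power} states the upper and lower bounds. Section \ref{sec:planning} draws two consequences for planning, and Section \ref{sec:discussion} concludes. Sections \ref{sec:proof-upper} and \ref{sec:proof-lower} of the Supplement, which follows the references, contain the complete proofs.

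\section{Framework}\label{sec:framework}

\subsection{Onsets and potential outcomes}

The setting and all four assumptions are those of \citet{Chen2026}. Units $i\in\{1,\ldots,N\}$ are followed over periods $t\in\{1,\ldots,T\}$. The onset vector $\bfS=(S_1,\ldots,S_N)$ has a known distribution on $\{2,\ldots,T\}^N$, and $W_t(s)=\one(t\ge s)$ indicates treatment at period $t$ under onset $s$. Potential outcomes are fixed, and units do not interfere. The symbols $\bbP$ and $\bbE$ refer to the design, and $\bbP_{\bfs'}$ refers to an independent draw $\bfs'$ from it.

\begin{assumption}[Treatment-duration irrelevance]\label{ass:static}
There are numbers $Y_{it}^{(0)}$ and $\tau_{it}$ such that the outcome of cell $(i,t)$ under any admissible onset $s$ is $Y_{it}^{(0)}+\tau_{it}W_t(s)$.
\end{assumption}

We call $Y_{it}^{(0)}$ the baseline and $\tau_{it}$ the cell effect. The observed matrix $\bfY$ has entries $Y_{it}=Y_{it}^{(0)}+\tau_{it}W_t(S_i)$.

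\subsection{Imputation and the randomization $p$-value}

For a finite matrix $\bfdelta=(\delta_{it})$, the bounded null $H_{\le\bfdelta}$ asserts that $\tau_{it}\le\delta_{it}$ in every cell. The test imputes $\widetilde Y_{it}(\bfs')=Y_{it}+\delta_{it}\{W_t(s_i')-W_t(S_i)\}$ and, given a statistic $\psi$, rejects at level $\alpha$ if
\begin{equation}\label{eq:p}
p_{\bfS,\bfdelta}=\bbP_{\bfs'}\left[\psi\{\bfs',\widetilde\bfY(\bfs')\}\ge\psi(\bfS,\bfY)\right]
\end{equation}
is at most $\alpha$.

\begin{example}[Test statistics]\label{ex:stats}
(a) The \emph{mean contrast} is
\[
\psi_M(\bfs,\bfy)=\sum_{i=1}^N\left\{\frac{1}{T-s_i+1}\sum_{t\ge s_i}y_{it}-\frac{1}{s_i-1}\sum_{t<s_i}y_{it}\right\}.
\]
(b) With $R_{it}$ the rank of $y_{it}$ in row $i$, the \emph{standardized Wilcoxon rank sum} is
\[
\psi_R(\bfs,\bfy)=\sum_{i=1}^N\frac{\sum_{t\ge s_i}R_{it}-(T-s_i+1)(T+1)/2}{\{(s_i-1)(T-s_i+1)(T+1)/12\}^{1/2}}.
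\]
Its $\bfdelta$-adjusted version $\psi_R^{\bfdelta}(\bfs,\bfy)$ ranks the values $y_{it}-\delta_{it}W_t(s_i)$ instead.
\end{example}

\section{Power with few units and many periods}\label{sec:power}

From here on, the alternative is $\tau_{it}=\delta_{it}+\Delta$ for some $\Delta>0$, and the bound is a constant $\delta$ whenever the statistic is $\psi_M$. Define $\bfX$ by
\begin{equation}\label{eq:X}
X_{it}=Y_{it}^{(0)}+\Delta W_t(S_i),\qquad\text{so that}\qquad \widetilde Y_{it}(\bfs')=X_{it}+\delta_{it}W_t(s_i').
\end{equation}
The reference statistic in \eqref{eq:p} equals $\psi_M(\bfs',\bfX)+N\delta$ for the mean contrast and $\psi_R(\bfs',\bfX)$ for the adjusted rank sum, and $\bfs'=\bfS$ gives the observed value. Both tests therefore compare $\bfs'$ with $\bfS$ on the single matrix $\bfX$.

\subsection{Designs and baselines}\label{sec:setting}

A segment is a nonempty set of consecutive periods. We write $J<J'$ if segment $J$ ends before segment $J'$ begins.

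\begin{assumption}[Onset window]\label{ass:window}
For some $\rho\in(0,1/2)$, the admissible onsets form a segment $\calS_T$ of length $K_T$ whose elements satisfy $\min(s-1,T-s+1)\ge\rho T$. For some $\beta\in(0,1]$, the vector $\bfS$ is uniform on a subset $\Omega_T$ of $\calS_T^N$ with at least $\beta K_T^N$ elements.
\end{assumption}

\begin{assumption}[Baseline regularity for means]\label{ass:mean}
For some $\mu_i\in\mathbb{R}$, $\sigma_i>0$, and $L_T\ge1$, each unit $i$ and segment $J$ satisfy $|\sum_{t\in J}(Y_{it}^{(0)}-\mu_i)|\le\sigma_iL_T|J|^{1/2}$.
\end{assumption}

Put $\sigma_{\max}=\max_i\sigma_i$ and $U_{i,J,J'}(x)=\#\{(t,t')\in J\times J':Y_{it}^{(0)}<Y_{it'}^{(0)}+x\}$.

\begin{assumption}[Baseline regularity for ranks]\label{ass:rank}
Two baseline entries of the same unit never differ by $0$ or by $\Delta$. For some $\kappa\in(0,1/2]$ and $L_T^R\ge1$, and for each unit $i$ and all segments $J<J'$, both
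\[
\left|U_{i,J,J'}(0)-\tfrac12|J||J'|\right|\qquad\text{and}\qquad\big|U_{i,J,J'}(\Delta)-U_{i,J,J'}(0)-\kappa|J||J'|\big|
\]
are at most $L_T^R|J||J'|/\min(|J|,|J'|)^{1/2}$.
\end{assumption}

\subsection{Upper bounds}

\begin{theorem}[Upper bound, both statistics]\label{thm:upper}
Let Assumptions \ref{ass:static} and \ref{ass:window} hold, let $\tau_{it}=\delta_{it}+\Delta$ with $\Delta>0$, and consider either of two cases.
\begin{itemize}
\item[(M)] $\psi=\psi_M$, the bound is constant, and Assumption \ref{ass:mean} holds. Put $M_T=48\rho^{-2}(\sigma_{\max}L_T/\Delta)^2$.
\item[(R)] $\psi=\psi_R^{\bfdelta}$, and Assumption \ref{ass:rank} holds. Put $M_T=48\rho^{-1}(L_T^R/\kappa)^2$.
\end{itemize}
Then, for every realization of $\bfS$, each $\bfs'\in\Omega_T$ that reaches the observed statistic in \eqref{eq:p} satisfies $\sum_{i}|s_i'-S_i|\le NM_T$, and
\begin{equation}\label{eq:upper}
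p_{\bfS,\bfdelta}\le\frac{w_T^N}{\beta K_T^N},\qquad w_T=\min\{2NM_T+1,\ e(2M_T+1)\}.
\end{equation}
In particular, rejection at level $\alpha$ is certain once $K_T\ge(\beta\alpha)^{-1/N}w_T$.
\end{theorem}

Since $\rho<1$, the first term of the minimum gives Theorems 3 and 4 of \citet{Chen2026} with $C_1=C_4=48$.

The proof is in Section \ref{sec:proof-upper} of the Supplement. The pairs of periods that straddle an onset form a rectangle, and each statistic sums a pair score over it. The excess raises the scores only on the rectangle of the realized onset, by $\Delta$ for the mean and by about $\kappa$ on average for the ranks. Two onsets cut the series into segments $A<B<C$, and their rectangles are unions of $A\times B$, $A\times C$, and $B\times C$. The baseline assumptions control the noise on exactly such sets. The gain from noise is thus at most a multiple of the Euclidean distance between the two weight vectors, while the loss of signal is at least a multiple of its square.

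\begin{remark}[Relation to the original proofs]\label{rem:chen}
A direct comparison of drift and fluctuation must follow the centering and scale of each statistic as the onset moves in either direction. It must also allow for a gain in one unit that offsets a loss in another. Neither task arises here. The rank standardization makes the weight vector a unit vector, up to a common factor, so the lost signal is \emph{exactly} proportional to a squared distance. The three rectangles are symmetric in the two onsets, and the Cauchy--Schwarz inequality is taken over all units at once. This comparison rests on the outlines in Sections 5.2 and 5.3 of \citet{Chen2026}, as we did not have the supplementary file that contains the full original proofs.
\end{remark}

\subsection{Lower bounds}

The realized onset vector always counts in \eqref{eq:p}, so $p_{\bfS,\bfdelta}\ge\bbP_{\bfs'}(\bfs'=\bfS)$, which is at least $K_T^{-N}$ under Assumption \ref{ass:window}. For small effects, more is true.

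\begin{proposition}[Lower bound, both statistics]\label{prop:lower}
Let Assumptions \ref{ass:static} and \ref{ass:window} hold with $\beta=1$, let $\tau_{it}=\delta_{it}+\Delta$ with $\Delta>0$, and let $h\in\{1,\ldots,K_T\}$. In each case below, some baseline table with the stated property has $\bbE(p_{\bfS,\bfdelta})\ge\{h/(8K_T)\}^N$.
\begin{itemize}
\item[(M)] $\psi=\psi_M$, the bound is constant, and $\sigma>0$ is given with $h\le(\sigma/\Delta)^2$. The table satisfies Assumption \ref{ass:mean} with $\sigma_i=\sigma$ and $L_T=\{2\log(NT^{2N+4})\}^{1/2}$.
\item[(R)] $\psi=\psi_R^{\bfdelta}$, and $\kappa>0$ is given with $h\le(6\kappa)^{-2}$. The table satisfies Assumption \ref{ass:rank} with this $\kappa$ and $L_T^R=\{\log(4NT^{2N+6})/2\}^{1/2}$.
\end{itemize}
\end{proposition}

The proof is in Section \ref{sec:proof-lower} of the Supplement. Under Gaussian baselines, two onsets within $h$ periods of each other produce rows with similar distributions, so no statistic can consistently prefer the true one. This is Le Cam's two-point method, used for change-point localization by, e.g., \citet[Lemma 2]{Wang2020}. The check that random baselines satisfy the assumptions follows \citet[Section 5.1]{Chen2026}.

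\begin{remark}[Relation to the original lower bounds]
Case (M) with $h=\lfloor(\sigma/\Delta)^2\rfloor$ is Proposition 3(b) of \citet{Chen2026}. Proposition 4(b) there asks for a table satisfying Assumption \ref{ass:rank} with $\kappa=\int\{F(y)-F(y-\Delta)\}\,\mathrm{d}F(y)$, where $F$ has a bounded density $f$. Its bound is stated in terms of a number $\kappa'\ge\Delta\sup f$. Since $0<\kappa\le\kappa'$, it follows from case (R) with $h=\lfloor(6\kappa')^{-2}\rfloor$. That statement does not require the table to be drawn from $F$, and ours is drawn from a Gaussian law with the same $\kappa$.
\end{remark}

\section{Planning an experiment}\label{sec:planning}

\emph{Adding units.} By \eqref{eq:upper}, a window of at least $e(\beta\alpha)^{-1/N}(2M_T+1)$ onsets is sufficient. At fixed $\beta$ and $M_T$, this requirement decreases with $N$, whereas the one derived from \eqref{eq:chen} eventually grows linearly.

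\emph{Periods outside the window.} Theorem \ref{thm:upper} is a statement about a single $T$, so $\rho$ may vary with $T$. Reserve $b\le T/4$ periods at each end of the series and admit all remaining onsets, so that $\rho=b/T$ and $K_T\ge T/2$. With $N$, $\beta$, $\kappa$, and $\sigma_{\max}/\Delta$ fixed, \eqref{eq:upper} tends to zero for the rank sum if $b/(L_T^R)^2\to\infty$, and for the mean contrast if $b/(T^{1/2}L_T)\to\infty$. These conditions are only sufficient. They agree with the simulations reported by \citet[Section 6]{Chen2026}, in which the rank sum tolerates short margins better.

\section{Discussion}\label{sec:discussion}

On pairs of periods, the mean contrast and the Wilcoxon rank sum differ only in the score of a pair and in the power of the rectangle's size by which the sum is divided. Their two regularity assumptions enter the proof through the same inequality, which is why one argument covers both. We have not optimized the constants, and the polylogarithmic gap between the upper and lower bounds remains. The proof also relies on a constant excess and on linear rank scores. General scores do not give a sum over pairs and would need another argument.

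\begin{thebibliography}{99}

\bibitem[Athey and Imbens(2022)]{Athey2022}
Athey, S., and Imbens, G. W. (2022), ``Design-based analysis in difference-in-differences settings with staggered adoption,'' \emph{Journal of Econometrics}, 226, 62--79.

\bibitem[Baranowski et al.(2019)]{Baranowski2019}
Baranowski, R., Chen, Y., and Fryzlewicz, P. (2019), ``Narrowest-over-threshold detection of multiple change points and change-point-like features,'' \emph{Journal of the Royal Statistical Society, Series B}, 81, 649--672.

\bibitem[Caughey et al.(2023)]{Caughey2023}
Caughey, D., Dafoe, A., Li, X., and Miratrix, L. (2023), ``Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects,'' \emph{Journal of the Royal Statistical Society, Series B}, 85, 1471--1491.

\bibitem[Chen(2026)]{Chen2026}
Chen, X. (2026), ``Randomization inference on cell effects under absorbing treatment onset,'' arXiv:2610.02556.

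\bibitem[Dehling et al.(2022)]{Dehling2022}
Dehling, H., Vuk, K., and Wendler, M. (2022), ``Change-point detection based on weighted two-sample U-statistics,'' \emph{Electronic Journal of Statistics}, 16, 862--891.

\bibitem[D\"umbgen(1991)]{Dumbgen1991}
D\"umbgen, L. (1991), ``The asymptotic behavior of some nonparametric change-point estimators,'' \emph{The Annals of Statistics}, 19, 1471--1495.

\bibitem[Fryzlewicz(2026)]{Fryzlewicz2026}
Fryzlewicz, P. (2026), ``LABS: Extending the scope of binary segmentation via a look-ahead device,'' arXiv:2608.21122.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Hussey and Hughes(2007)]{Hussey2007}
Hussey, M. A., and Hughes, J. P. (2007), ``Design and analysis of stepped wedge cluster randomized trials,'' \emph{Contemporary Clinical Trials}, 28, 182--191.

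\bibitem[Marascuilo and Busk(1988)]{Marascuilo1988}
Marascuilo, L. A., and Busk, P. L. (1988), ``Combining statistics for multiple-baseline AB and replicated ABAB designs across subjects,'' \emph{Behavioral Assessment}, 10, 1--28.

\bibitem[van de Geer(2000)]{vandeGeer2000}
van de Geer, S. (2000), \emph{Empirical Processes in M-Estimation}, Cambridge University Press.

\bibitem[Wang et al.(2020)]{Wang2020}
Wang, D., Yu, Y., and Rinaldo, A. (2020), ``Univariate mean change point detection: Penalization, CUSUM and optimality,'' \emph{Electronic Journal of Statistics}, 14, 1917--1961.

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplement}\end{center}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proof-upper}

\emph{Pair scores.} Inner products and norms are Euclidean, on functions of the pairs $(t,t')$ with $1\le t<t'\le T$. Let $P(s)=\{(t,t'):t<s\le t'\}$. With $\bfX$ as in \eqref{eq:X}, set
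\[
\begin{array}{lll}
\text{(M)}\quad & g_i(t,t')=X_{it'}-X_{it},\qquad & (r,\theta,L)=(1,\ \Delta,\ \sigma_{\max}L_T),\\[1mm]
\text{(R)}\quad & g_i(t,t')=\one(X_{it}<X_{it'})-\tfrac12,\qquad & (r,\theta,L)=(\tfrac12,\ \kappa,\ L_T^R).
\end{array}
\]
Then $\sum_i|P(s_i)|^{-r}\langle\one_{P(s_i)},g_i\rangle$ equals $\psi_M(\bfs,\bfX)$ in case (M). In case (R), it equals $\{(T+1)/12\}^{1/2}\psi_R(\bfs,\bfX)$, because rows of $\bfX$ have no ties, and the $k=T-s_i+1$ post-onset ranks sum to $k(k+1)/2$ plus the number of pairs in $P(s_i)$ with $X_{it}<X_{it'}$.

Write $g_i=\theta\one_{P(S_i)}+\varepsilon_i$. If $Q=J\times J'$ for segments $J<J'$ on each of which $W_t(S_i)$ is constant, then
\begin{equation}\label{eq:noise}
|\langle\one_Q,\varepsilon_i\rangle|\le2L\sqrt{T|Q|}.
\end{equation}
Indeed, in case (M), $\varepsilon_i(t,t')=(Y_{it'}^{(0)}-\mu_i)-(Y_{it}^{(0)}-\mu_i)$. In case (R), $\langle\one_Q,\varepsilon_i\rangle$ is $U_{i,J,J'}(0)-|Q|/2$ if the two segments have the same treatment status, and $U_{i,J,J'}(\Delta)-(1/2+\kappa)|Q|$ otherwise. Assumption \ref{ass:mean} or \ref{ass:rank} thus bounds the left side of \eqref{eq:noise} by $2L|Q|/\min(|J|,|J'|)^{1/2}=2L\{\max(|J|,|J'|)\,|Q|\}^{1/2}$.

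\medskip
\emph{Three rectangles.} Let $\bfs'\in\Omega_T$ reach the observed statistic, and put $h_i=|s_i'-S_i|$. The onsets $S_i$ and $s_i'$ cut the series into consecutive blocks $A_i,B_i,C_i$ of lengths $a_i,h_i,c_i$, where $B_i$ may be empty. In one order or the other, $P(S_i)$ and $P(s_i')$ are $A_i\times(B_i\cup C_i)$ and $(A_i\cup B_i)\times C_i$. Their sizes $n_i=|P(S_i)|$ and $n_i'=|P(s_i')|$ are accordingly $a_i(h_i+c_i)$ and $(a_i+h_i)c_i$, and their intersection has size $m_i=a_ic_i$. Hence
\begin{equation}\label{eq:areas}
\frac{m_i}{n_i},\ \frac{m_i}{n_i'}\le1-\frac{h_i}{T},\qquad n_i+n_i'-2m_i\le h_iT,\qquad n_i,\ n_i'\ge\frac{\rho T^2}{2},
\end{equation}
the last by Assumption \ref{ass:window}. The change of weights
\[
d_i=(n_i')^{-r}\one_{P(s_i')}-n_i^{-r}\one_{P(S_i)}
\]
takes a constant value $d_{iQ}$ on each nonempty $Q$ among the disjoint rectangles $A_i\times B_i$, $A_i\times C_i$, $B_i\times C_i$, and it vanishes elsewhere. Define the lost signal, the squared distance, and the total displacement by
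\[
G=-\sum_i\langle d_i,\one_{P(S_i)}\rangle,\qquad D=\sum_i\|d_i\|^2,\qquad H=\sum_ih_i.
\]
The choice of $\bfs'$ means that $\sum_i\langle d_i,g_i\rangle\ge0$. So \eqref{eq:noise} and the Cauchy--Schwarz inequality over the at most $3N$ rectangles give
\begin{equation}\label{eq:basic}
\theta G\ \le\ \sum_i\langle d_i,\varepsilon_i\rangle\ \le\ 2L\sqrt T\sum_{i,Q}|d_{iQ}|\sqrt{|Q|}\ \le\ L\sqrt{12NTD}.
\end{equation}

\medskip
\emph{Solving for $H$.} In case (M), \eqref{eq:areas} gives
\[
G=\sum_i\Big(1-\frac{m_i}{n_i'}\Big)\ge\frac HT,\qquad D=\sum_i\frac{n_i+n_i'-2m_i}{n_in_i'}\le\frac{4H}{\rho^2T^3},
\]
and \eqref{eq:basic} yields $H\le48N\rho^{-2}(L/\theta)^2$. In case (R), \eqref{eq:areas} gives
\[
\|d_i\|^2=2\Big(1-\frac{m_i}{\sqrt{n_in_i'}}\Big)\ge\frac{2h_i}{T},\qquad G=\sum_i\frac{\sqrt{n_i}}{2}\|d_i\|^2\ge\sqrt{\frac\rho8}\,TD,
\]
and \eqref{eq:basic} yields $H\le TD/2\le48N\rho^{-1}(L/\theta)^2$. In both cases, $H\le NM_T$.

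\medskip
\emph{Counting.} The number of $\bm z\in\mathbb Z^N$ with $\sum_i|z_i|\le NM_T$ is at most $(2NM_T+1)^N$. It is also at most
\[
\sum_{\bm z\in\mathbb Z^N}\exp\Big(N-\sum_i\frac{|z_i|}{M_T}\Big)=e^N\Big(1+\frac{2}{e^{1/M_T}-1}\Big)^N\le\{e(2M_T+1)\}^N.
\]
No onset vector has probability above $1/(\beta K_T^N)$, and \eqref{eq:upper} follows.\qed

\section{Proof of Proposition \ref{prop:lower}}\label{sec:proof-lower}

Write $K=K_T$, and let $\Phi$ be the standard normal distribution function. In case (R), $\kappa\le1/6$, and we define $\sigma$ by $\kappa=\Phi(x)-1/2$ with $x=\Delta/(\sigma\sqrt2)$. Then $x<1$, so $\kappa\ge x\Phi'(1)\ge\Delta/(6\sigma)$. Thus $h\le(\sigma/\Delta)^2$ in both cases. Draw the baselines independently from $\mathcal N(0,\sigma^2)$, independently of $\bfS$, and let $\bbE^*$ average over the baselines and the design.

\medskip
\emph{The average $p$-value.} Evaluated at $\bfX$, each of $\psi_M$ and $\psi_R$ has the form $\sum_i\zeta(s_i,\bfX_i)$, where $\bfX_i$ is row $i$. Let $\nu_s$ be the law of $\bfX_i$ given $S_i=s$, and put $\pi(s,s')=\nu_s\{\zeta(s',\cdot)\ge\zeta(s,\cdot)\}$. If $|s-s'|\le h$, the Gaussian laws $\nu_s$ and $\nu_{s'}$ have covariance $\sigma^2I$ and means at distance at most $\Delta\sqrt h\le\sigma$. Their total variation distance is therefore at most $2\Phi(1/2)-1<1/2$. The events defining $\pi(s,s')$ and $\pi(s',s)$ cover the sample space, so
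\[
\pi(s,s')+\pi(s',s)\ge1/2.
\]
At least $Kh$ ordered pairs in $\calS_T^2$ have $|s-s'|\le h$, whence $\sum_{s,s'}\pi(s,s')\ge Kh/4$. An onset vector reaches the observed statistic if each of its $N$ summands reaches its own observed value. Since $\beta=1$, the units are independent, and
\begin{equation}\label{eq:avg}
\bbE^*(p_{\bfS,\bfdelta})\ \ge\ \Big\{K^{-2}\sum_{s,s'\in\calS_T}\pi(s,s')\Big\}^N\ \ge\ \Big(\frac{h}{4K}\Big)^N.
\end{equation}

\medskip
\emph{Regularity of the table.} In case (M), take $\mu_i=0$. By the Gaussian tail bound and a union bound over units and segments, Assumption \ref{ass:mean} fails with probability at most $2NT^2\exp(-L_T^2/2)=2T^{-2N-2}$.

In case (R), we use the two-sample inequality of \citet[Section 5b]{Hoeffding1963}. For two independent i.i.d.\ samples of sizes $n$ and $n'$, the average of a $[0,1]$-valued kernel over the $nn'$ pairs deviates from its mean by $u>0$ or more with probability at most $2\exp\{-2\min(n,n')u^2\}$. The kernels $\one(y<y')$ and $\one(y'\le y<y'+\Delta)$ have means $1/2$ and $\kappa$, and differences of exactly $0$ or $\Delta$ have probability zero. There are at most $T^4$ pairs of segments per unit, so Assumption \ref{ass:rank} fails with probability at most $4NT^4\exp\{-2(L_T^R)^2\}=T^{-2N-2}$.

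Because $T\ge2$ and $4K\le4(T-1)\le T^2$, either failure probability is at most half the right side of \eqref{eq:avg}. As $p_{\bfS,\bfdelta}\le1$, the tables that satisfy the assumption contribute at least $\frac12\{h/(4K)\}^N\ge\{h/(8K)\}^N$ to $\bbE^*(p_{\bfS,\bfdelta})$. One of them therefore has $\bbE(p_{\bfS,\bfdelta})\ge\{h/(8K)\}^N$.\qed

\end{document}
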